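# Crowdsourced Label Learning with Outliers: Identifiability via Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels are commonly described by one confusion matrix per annotator, with a minority of items escaping this description. Nguyen, Ibrahim and Fu gave a finite-sample theorem for this model: a sparsity-constrained cross-entropy criterion recovers the outliers, the confusion matrices and the classifier. Their argument bounds the complexity of the entire model and then imports a factorization theorem from earlier work. We replace the first part by a count of histograms and the second by a short Cauchy–Schwarz argument. The only external tool left is the textbook bound that passes from training items to a fresh item. The published statement needs two corrections, as we show by counterexamples: a sample-size condition for outlier detection and an additive generalization term. We prove the corrected theorem with explicit constants, a smaller failure probability and no rank assumptions.

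## 1 Introduction

Confusion matrices have described annotator errors since the work of Dawid and Skene [3], and they are now often trained jointly with a neural classifier [4]. The labels reveal only the product of these two components. One therefore has to prove that fitting the product recovers its factors.

Ibrahim, Nguyen and Fu [2] studied this question when each class has a specialist annotator and an anchor item. The main theorem of Nguyen, Ibrahim and Fu [1, Theorem 3.5] also allows instance-dependent outliers. Its proof first estimates the table of label probabilities, using vector contraction, chaining, and covers of neural networks, confusion matrices and sparse vectors. It then removes the outliers and invokes the analysis of [2] to recover the factors.

**Contributions.** We give a direct proof that uses no result of [1] or [2].

*(i) Estimation via Counting.* An optimal solution is at least as close to the observed histogram, in relative entropy, as the truth is. Counting histograms then controls the fitted table, whatever the parametrization. For the exponents at which we prove the theorem, this already gives the stated error.

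*(ii) Identification via Cauchy–Schwarz.* Specialists and anchors select a block of the table that is close to the identity. Any feasible factorization of this block yields $K$ nearly orthogonal probability vectors on $K$ points. Their peaks define the required permutation.

**Notation.** We write $\Delta_K$ for the probability simplex, $\bar e_k$ for the $k$th unit vector and $\Pi$ for a permutation matrix. A matrix is *stochastic* if its columns lie in $\Delta_K$. Unmarked vector norms are Euclidean. The quantity $\lambda_S=\sqrt{\log(S+1)/S}$ decreases in $S$.

## 2 Problem Statement

**The Model and the Criterion.** There are $K\ge2$ classes, $M$ annotators and $N$ items with i.i.d. features $x_n\sim\mathcal D$. We draw $S$ pairs $(m_s,n_s)$ uniformly with replacement from $[M]\times[N]$. Each draw of $(m,n)$ receives an independent label $y_s$ with distribution

$$
g_n^{\natural(m)}=A_m^\natural f^\natural(x_n)+e_n^{\natural(m)}\in\Delta_K .
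$$

Stacking over annotators gives the $MK\times N$ table $G^\natural=W^\natural F^\natural+E^\natural$. The outlier set $\mathcal I$ indexes the nonzero columns of $E^\natural$, and the other items are called nominal. As in [1, Appendix D], $\mathcal I$ is independent of the features. Let $C=|\mathcal I|\le N/2$ and $T=N-C$.

The criterion of [1] is

$$
\text{minimize}\quad -\frac1S\sum_{s=1}^S\log\big[A_{m_s}f(x_{n_s})+e_{n_s}^{(m_s)}\big]_{y_s}. \tag{1}
$$

Here each $A_m$ is stochastic, $f\in\mathcal F$, each $e_n^{(m)}$ sums to zero, $E$ has at most $C$ nonzero columns, and all entries of $G=WF+E$ are at least $1/\beta$. The truth is assumed feasible, so $\beta\ge K$. Hats denote fitted quantities, and $\widehat{\mathcal I}$ is the column support of $\widehat E$.

The class $\mathcal F$ consists of $\Delta_K$-valued maps and has spectral complexity bound $\mathscr R_{\mathcal F}$ [5]. We use only the following property. For any feature matrix $Z$, the output matrices of $\mathcal F$ on $Z$ have a Frobenius $u$-cover of log-cardinality at most $\|Z\|_F^2\mathscr R_{\mathcal F}/u^2$.

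**Assumption 2.1 (Specialists and Anchors).** There are $\xi_1,\xi_2\le1/K$ such that each class $k$ has an annotator $m_k$ and an item $n_k\notin\mathcal I$ with

$$
\|A^\natural_{m_k}(k,:)-\bar e_k^\top\|\le\xi_1,\qquad \|f^\natural(x_{n_k})-\bar e_k\|\le\xi_2 .
$$

Put $\xi=\xi_1+\xi_2$, and let $\sigma\ge\max_m\sigma_{\max}(A_m^\natural)$. Stochastic matrices have eigenvalue one, so $\sigma\ge1$. The smallest outlier impact score is

$$
\kappa=\min\sum_{n\in\mathcal L\cup\{i\}}\|G^\natural(:,n)-Wh_n\|^2 . \tag{2}
$$

The minimum runs over $i\in\mathcal I$, sets $\mathcal L\subseteq\mathcal I^c$ of size $N-2C$, stacks $W$ of $M$ stochastic matrices, and $h_n\in\Delta_K$. We set $\kappa=\infty$ if $C=0$. (Definition 3.3 of [1] prints a zero-sum constraint on $h_n$, but its proof substitutes probability vectors, and we follow the proof.)

**The Published Guarantee.** Let $X=[x_{n_1},\dots,x_{n_S}]$ list the features of the $S$ draws, and define

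$$
\begin{aligned}
\epsilon_g(S)&=c_1\frac{\beta\mathfrak R\log S+\log\beta\sqrt{\log(1/\delta)}}{\sqrt S},\\
\mathfrak R^2&=K^2\log K+\frac{K\|X\|_F^2\mathscr R_{\mathcal F}}S+CMK\log\sqrt{NM},\\
\eta^2&=c_2\frac{\beta MT^\alpha}{\sqrt S}\Big(\sqrt{M\log S}+(\|X\|_F\mathscr R_{\mathcal F})^{1/4}\Big),\\
\ell_f(x)&=\min_\Pi\|f(x)-\Pi^\top f^\natural(x)\|^2 .
\end{aligned}
$$

We take $\delta=1/S$. The constants $c_1,c_2$ are hidden by $\mathcal O(\cdot)$ in [1], and we fix any $c_1\ge24$ and $c_2\ge100$. The explicit bound in [1, Eqs. (27), (29)] has leading constant above $24$.

Suppose that Assumption 2.1 and certain rank conditions hold, and that

$$
\kappa\ge\epsilon_g(S_0)\quad\text{for some }2\le S_0<S. \tag{3}
$$

Theorem 3.5 of [1] asserts that, for some $\alpha>0$ and with probability above $1-2/S-K/T^\alpha$, every optimal solution satisfies

$$
\mathbb E_x\,\ell_{\widehat f}(x)\le K(\eta+\xi),\qquad
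\min_\Pi\|\widehat A_m-A_m^\natural\Pi\|_F^2=K\sigma^2(\eta+\xi),\qquad
\widehat{\mathcal I}=\mathcal I. \tag{4}
$$

The middle relation cannot be a literal equality, and we read it as an order bound. The proof in [1] likewise carries an unspecified constant. We take $\alpha$ to be an absolute constant, since otherwise choosing $T^\alpha\le K$ would empty the claim. Some hypotheses depend on the random data, so a failure probability always refers to the event that the hypotheses hold and the conclusion does not.

**Challenge of the Printed Statement.** The assertions in (4) cannot all be proved as they stand.

**Fact 2.2.** *For each statement below, there are instances in which, with probability tending to one, all hypotheses of [1, Theorem 3.5] hold and some optimal solution fails as described.*

*(a) For any fixed $\alpha>0$, we have $\widehat{\mathcal I}\ne\mathcal I$.*

*(b) For any fixed $\alpha>0$, the classifier bound in (4) fails, even with no outliers and arbitrarily large $S$.*

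*(c) For $0<\alpha\le1/8$, the classifier bound fails even after adding the term $\gamma$ of Theorem 3.4.*

The proof is in Appendix E. Part (c) shows that "some $\alpha$" cannot be read as "every $\alpha$". Parts (a) and (b) call for two corrections, both of which have counterparts in the original argument.

- Outlier detection needs a sample-size condition. Theorem 1 of [2] assumes one that amounts to $K\eta^2=\mathcal O(1)$, but [1] omits it. We use $\eta\le1$.
- The classifier bound needs a term that does not vanish merely because $S$ grows. Such a term appears in [1, Appendix D] but not in (4).

## 3 Proposed Approach

**Intuition: A Finite Table and a Square Block.** Once the features are fixed, each observation falls in one of $MNK$ cells. The criterion is thus a constrained multinomial likelihood, and the structure of the network plays no part in the following estimate.

**Lemma 3.1.** *Conditionally on the features and the true table, with probability at least $1-1/(S+1)$, every optimal solution of (1) satisfies*

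$$
\|\widehat G-G^\natural\|_F\le\varepsilon:=4MN\sqrt K\,\lambda_S .
$$

The proof is in Appendix A. To recover the factors, we look at the $K\times K$ block formed by the specialist rows and the anchor columns.

**Lemma 3.2.** *Let $P\in[0,1]^{K\times K}$, let $Q\in\mathbb R^{K\times K}$ be stochastic, and put $B=PQ$. Suppose that all entries of $B-I$ have absolute value at most $1/4$, and that $\theta:=\frac{16}9\|B-I\|_F^2\le\frac12$. Then, after one permutation is applied to the columns of $P$ and the rows of $Q$,*

$$
P_{kk}\ge B_{kk},\qquad Q_{kk}\ge B_{kk}-d_k\qquad\text{for all }k,
$$

*where $d_k\ge0$ and $\sum_kd_k\le\theta$.*

The proof is in Appendix B.

**Identifiability Analysis.** Lemma 3.2 turns an accurate table into accurate factors. This step is deterministic and holds for any $\varepsilon\ge0$.

**Lemma 3.3.** *Under Assumption 2.1, let a feasible point satisfy $\|\widehat G-G^\natural\|_F\le\varepsilon$ with $\varepsilon^2<\kappa$. Put $\tau=\xi+2\varepsilon$. Then:*

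*(a) $\widehat{\mathcal I}=\mathcal I$.*

*(b) If $\tau\le1/4$ and $K\tau^2\le2/9$, then a single $\Pi$ gives $\|\widehat A_m-A_m^\natural\Pi\|_F^2\le16K\sigma^2\tau^2$ for all $m$.*

*(c) $\ell_{\widehat f}(x_n)\le K\tau$ for every $n\notin\mathcal I$.*

The proof is in Appendix C. Comparing $\varepsilon$ with $\eta$ now gives the main result. Let $X_0=[x_n]_{n\notin\mathcal I}$ and

$$
\gamma=\frac{8+48\|X_0\|_F\sqrt{\mathscr R_{\mathcal F}}\,\log T}{T}+3\sqrt{\frac{\log(2S)}{2T}} .
$$

**Theorem 3.4 (Identifiability and Generalization).** *Let Assumption 2.1 and (3) hold, and fix any $\alpha\ge2$. With probability greater than $1-2/S$, every optimal solution of (1) satisfies*

$$
\mathbb E_x\,\ell_{\widehat f}(x)\le K(\eta/2+\xi_1+\xi_2)+\gamma, \tag{5}
$$

$$
\min_\Pi\max_m\|\widehat A_m-A_m^\natural\Pi\|_F^2\le c\,K\sigma^2(\eta+\xi_1+\xi_2), \tag{6}
$$

*where $c=1$ if $\eta+\xi_1+\xi_2\le1/18$ and $c=36$ otherwise. On the same event, $\widehat{\mathcal I}=\mathcal I$ provided that $\eta\le1$.*

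*If (3) is strengthened to $\kappa\ge MN\epsilon_g(S_0)$, all of this holds for every $\alpha\ge1$, and the proviso $\eta\le1$ can be dropped.*

The proof is in Appendix D. Whenever $\gamma\le K\eta/2$, inequality (5) gives the classifier bound in (4) exactly as printed. The proviso $\eta\le1$ excludes only cases in which that bound is trivial.

The last sentence of the theorem offers a second way to repair outlier detection. Lemma 3.1 of [1] bounds $\|\widehat G-G^\natural\|_F^2/(MN)$, whereas $\kappa$ is an unnormalized sum of squares. The factor $MN$, which is lost in [1, Eq. (30)], puts the two on the same scale.

## 4 Related Works

The model, the criterion and the score $\kappa$ come from [1]. So does the argument for Lemma 3.3(a), which we reproduce in full. The use of specialists together with anchors for this criterion is due to [2]. We know of no other proof of the theorem.

Lemma 3.1 combines two classical ideas: the method of types [7, Chapter 11] and the analysis of maximum likelihood in Hellinger distance [8]. Sharper multinomial tail bounds exist [9] but are not needed here.

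Lemma 3.2 is a quantitative form of the classical fact that a nonnegative matrix with a nonnegative inverse is a scaled permutation matrix. It belongs with work on the uniqueness and stability of nonnegative matrix factorization [10, 11]. Recent robustness results [12] concern minimum-volume solutions and depend on the smallest singular value of a factor. Criterion (1) has no volume term, and our argument needs no such lower bound.

## 5 Conclusion

The corrected identifiability theorem of [1] follows from a count of histograms, a Cauchy–Schwarz argument on one square block, and a standard generalization bound. The complexity of the classifier enters only in the last of these steps.

**Limitations.** We prove a corrected statement because the printed one is false. If the middle relation of (4) is read as an inequality with constant exactly one, Theorem 3.4 gives it only for $\eta+\xi\le1/18$ and loses a factor of $36$ elsewhere. As with (4) for $\alpha\ge1$, our bounds are informative only when items are labeled many times. We do not settle the exponents $1/8<\alpha<1$, or $1\le\alpha<2$ under (3) alone. The separate minimum-volume result [1, Theorem 3.6] is not treated.

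---

**Supplementary Material**

## A Proof of Lemma 3.1

Regard $p=G^\natural/(MN)$ and $q=\widehat G/(MN)$ as distributions on $d=MNK$ cells. The observations are i.i.d. from $p$. Let $r$ be their empirical distribution. Up to an additive constant, the objective in (1) is $\mathrm{KL}(r\|q)$. Since the truth is feasible,

$$
\mathrm{KL}(r\|q)\le\mathrm{KL}(r\|p).
$$

There are at most $(S+1)^{d-1}$ possible values $h$ of $r$, and each satisfies

$$
\Pr\nolimits_p(r=h)=e^{-S\,\mathrm{KL}(h\|p)}\Pr\nolimits_h(r=h)\le e^{-S\,\mathrm{KL}(h\|p)} .
$$

A union bound gives $\mathrm{KL}(r\|p)\le d\lambda_S^2$, except with probability at most $1/(S+1)$.

For distributions $a,b$, the inequality $-\log t\ge1-t$ at $t=\sqrt{b_i/a_i}$ gives

$$
\mathrm{KL}(a\|b)\ge2-2\sum_i\sqrt{a_ib_i}=\|\sqrt a-\sqrt b\|^2 .
$$

Hence $\sqrt p$ and $\sqrt q$ both lie within $\sqrt d\,\lambda_S$ of $\sqrt r$. Finally, $|u-v|\le2|\sqrt u-\sqrt v|$ on $[0,1]$, so

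$$
\|\widehat G-G^\natural\|_F\le2\sqrt{MN}\,\|\sqrt q-\sqrt p\|\le4MN\sqrt K\,\lambda_S .\qquad\blacksquare
$$

## B Proof of Lemma 3.2

Define probability vectors $z_1,\dots,z_K$ by $z_k(l)=P_{kl}Q_{lk}/B_{kk}$. Regrouping the factors and using nonnegativity,

$$
\langle z_j,z_k\rangle=\frac{\sum_l(P_{jl}Q_{lk})(P_{kl}Q_{lj})}{B_{jj}B_{kk}}\le\frac{16}9B_{jk}B_{kj}.
$$

Therefore $\sum_{j\ne k}\langle z_j,z_k\rangle\le\theta$, where the sum is over ordered pairs.

Put $d_k=1-\max_lz_k(l)$, so that $\|z_k\|^2\le1-d_k$. The $K$ entries of $\sum_kz_k$ add up to $K$, so Cauchy–Schwarz gives

$$
K\le\Big\|\sum_kz_k\Big\|^2\le\sum_k(1-d_k)+\theta .
$$

Thus $\sum_kd_k\le\theta$.

If $z_j$ and $z_k$ peaked at the same coordinate for some $j\ne k$, then $\theta\ge2(1-d_j)(1-d_k)\ge2(1-\theta)\ge1$, a contradiction. We may therefore permute the coordinates so that $z_k$ peaks at $k$. Then

$$
Q_{kk}\ge P_{kk}Q_{kk}=B_{kk}(1-d_k)\ge\max\{B_{kk}-d_k,\ 3/8\}.
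$$

For $j\ne k$, it follows that $P_{kj}\le B_{kj}/Q_{jj}\le2/3<B_{kk}$. But $B_{kk}$ is a weighted average of the entries in row $k$ of $P$. Hence $P_{kk}\ge B_{kk}$. $\blacksquare$

## C Proof of Lemma 3.3

**(a) Outliers.** At least $N-2C$ items lie outside $\mathcal I\cup\widehat{\mathcal I}$. Let $\mathcal L$ consist of $N-2C$ of them. If some $i$ belonged to $\mathcal I\setminus\widehat{\mathcal I}$, then taking $W=\widehat W$ and $h_n=\widehat f(x_n)$ in (2) would give $\kappa\le\varepsilon^2$. So $\mathcal I\subseteq\widehat{\mathcal I}$, and $|\widehat{\mathcal I}|\le C$ forces equality. In particular,

$$
\sum_{n\notin\mathcal I}\|\widehat W\widehat f(x_n)-W^\natural f^\natural(x_n)\|^2\le\varepsilon^2 . \tag{7}
$$

**(b) Confusion matrices.** Let $U$ have the specialist rows $A^\natural_{m_k}(k,:)$, and let $V$ have the anchor columns $f^\natural(x_{n_k})$. Define $P$ and $Q$ in the same way from the fitted parameters, and put $B=PQ$. The anchors are distinct because $2\xi_2<\sqrt2$. Hence (7) gives $\|B-UV\|_F\le\varepsilon$.

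From $UV-I=(U-I)V+(V-I)$ we obtain

$$
\max_{j,k}|(B-I)_{jk}|\le\xi+\varepsilon\le\tau\le1/4 . \tag{8}
$$

Put $t=\sqrt K\tau\le\sqrt2/3$. From $UV-I=(U-I)+(V-I)+(U-I)(V-I)$ we obtain

$$
\|B-I\|_F\le\varepsilon+\sqrt K\xi+K\xi_1\xi_2\le t+t^2/4\le9t/8 .
$$

Thus $\theta\le9t^2/4\le1/2$, and also $\sqrt2\,\theta\le3t/2$. Apply Lemma 3.2, and relabel the fitted classes so that its permutation is the identity. Now write

$$
\widehat A_m-A_m^\natural=\widehat A_m(I-Q)+(\widehat A_mQ-A_m^\natural V)+A_m^\natural(V-I).
$$

Column $k$ of the first term is $\sum_{j\ne k}Q_{jk}\big(\widehat A_m(:,k)-\widehat A_m(:,j)\big)$. Its norm is at most $\sqrt2(1-Q_{kk})\le\sqrt2(\tau+d_k)$. So the first term has Frobenius norm at most $\sqrt2(t+\theta)\le3t$.

By (7) and Assumption 2.1, the other two terms contribute at most $\varepsilon+\sigma\sqrt K\xi_2\le\sigma t$. The total is at most $4\sigma t$, which proves (b).

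**(c) Classifier.** We first note that

$$
\ell_f(x)\le1-1/K\quad\text{for all }f\in\mathcal F\text{ and all }x. \tag{9}
$$

Indeed, a probability vector sorted in decreasing order is a convex combination of the vectors $w_j=(\bar e_1+\dots+\bar e_j)/j$, and $\|w_i-w_j\|^2=|1/i-1/j|\le1-1/K$.

We may therefore assume $\tau<(K-1)/K^2$. Then $\tau<1/4$, $(K+1)\tau<1$, and $K\tau^2<(K-1)^2/K^3\le4/27$. So the construction in (b) applies.

Fix $n\notin\mathcal I$, and write $v=f^\natural(x_n)$ and $\widehat v=\widehat f(x_n)$. By (8), Lemma 3.2 and (7),

$$
(1-\xi-\varepsilon)\widehat v_k\le P_{kk}\widehat v_k\le(P\widehat v)_k\le(Uv)_k+\varepsilon\le v_k+\xi(1-v_k)+\varepsilon .
$$

Rearranging gives $(1-\xi)(\widehat v_k-v_k)\le\tau$. Thus every entry of $w=\widehat v-v$ is at most $a=\tau/(1-\tau)$.

The entries of $w$ sum to zero, so the nonnegative numbers $a-w_k$ sum to $Ka$. Consequently,

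$$
Ka^2+\|w\|^2=\sum_k(a-w_k)^2\le K^2a^2 .
$$

Since $(K-1)\tau<1-2\tau\le(1-\tau)^2$, we conclude that

$$
\|w\|^2\le\frac{K(K-1)\tau^2}{(1-\tau)^2}\le K\tau .\qquad\blacksquare
$$

## D Proof of Theorem 3.4

**Comparing the parameters.** We have $\beta\ge K\ge2$, $N\le2T$, and $1\le\log(S+1)\le2\log S$ for $S\ge2$. The definitions therefore give, for $\alpha\ge1$,

$$
\eta^2\ge64KM^{3/2}T^\alpha\lambda_S\ge8\sqrt K\,\varepsilon,
\qquad
\epsilon_g(S_0)\ge8\sqrt{KM}\,\lambda_S\quad\text{if }C\ge1 . \tag{10}
$$

We check that $\varepsilon^2<\kappa$ whenever the theorem claims outlier detection. This is automatic if $C=0$, so let $C\ge1$.

- If $\alpha\ge2$ and $\eta\le1$, then (10) and (3) give
$$
\varepsilon^2\le64KM^2T^2\lambda_S^2\le\eta^2\sqrt M\,\lambda_S<\kappa .
$$
- If $\kappa\ge MN\epsilon_g(S_0)$, then (10) gives $\kappa\ge2\sqrt M\,\varepsilon$. Substituting the true parameters in (2) gives $\kappa\le2M$, because each $e_i^{\natural(m)}$ is a difference of probability vectors. Hence $\kappa\ge\kappa^2/(2M)\ge2\varepsilon^2$.

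On the event of Lemma 3.1, Lemma 3.3(a) now gives both detection claims.

If $\eta>1$, then (5) and (6) hold because their left sides are at most $1$ and $2K$. Assume from now on that $\eta\le1$. Then Lemma 3.3 applies, and (10) gives $\tau\le\xi+\eta/2$.

**Confusion matrices.** Put $\rho=\eta+\xi$. If $\rho>1/18$, then $2K\le36K\sigma^2\rho$, and (6) follows. Otherwise $\tau\le\rho\le1/18$. Using $K\xi\le2$ and (10),

$$
K\tau^2\le2K\xi^2+8K\varepsilon^2\le4\xi+\eta^4/8\le4\rho\le2/9 .
$$

Lemma 3.3(b) bounds the squared error by $16K\sigma^2\rho^2\le K\sigma^2\rho$.

**Classifier.** Lemma 3.3(c) gives $\ell_{\widehat f}(x_n)\le K(\xi+\eta/2)$ at each of the $T$ nominal items, which are i.i.d. from $\mathcal D$.

We use the standard Rademacher bound [6, Theorem 3.3] combined with Dudley's integral [5, Lemma A.5], in the following form. Let $\mathcal H$ be a class of $[0,1]$-valued functions that contains zero. Let $\mathsf N(u)$ be the Euclidean covering number of its value vectors on $T$ i.i.d. points. With probability at least $1-1/S$, all $h\in\mathcal H$ and $0<a\le\sqrt T$ satisfy

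$$
\mathbb Eh\le\frac1T\sum_nh(x_n)+\frac{8a}{\sqrt T}+\frac{24}T\int_a^{\sqrt T}\!\sqrt{\log\mathsf N(u)}\,du+3\sqrt{\frac{\log(2S)}{2T}} . \tag{11}
$$

Take $\mathcal H=\{\ell_f:f\in\mathcal F\}$, which contains $\ell_{f^\natural}=0$. The quantity $\sqrt{\ell_f(x)}$ is the distance from $f(x)$ to a set that does not depend on $f$, and it is at most one by (9). Hence $|\ell_f(x)-\ell_{f'}(x)|\le2\|f(x)-f'(x)\|$, and so

$$
\sqrt{\log\mathsf N(u)}\le2\|X_0\|_F\sqrt{\mathscr R_{\mathcal F}}/u .
$$

With $a=1/\sqrt T$, the last three terms of (11) total at most $\gamma$. This proves (5). The overall failure probability is at most $1/(S+1)+1/S<2/S$. $\blacksquare$

*Remark.* The additive term in [1, Appendix D] has exponents that correspond to the log-covering bound $(\|Z\|_F\mathscr R_{\mathcal F}/u)^{1/2}$, rather than the spectral one. Under that bound, letting $a\downarrow0$ in (11) proves the theorem with

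$$
\gamma=32\,T^{-5/8}(2\|X_0\|_F\mathscr R_{\mathcal F})^{1/4}+3\sqrt{\log(2S)/(2T)} .
$$

## E Proof of Fact 2.2

In all three examples, take $K=M=2$, $\beta=100$ and

$$
A_1^\natural=A_2^\natural=\begin{bmatrix}0.99&0.01\\0.01&0.99\end{bmatrix}.
$$

The features are unit coordinate vectors of $\mathbb R^D$. The class $\mathcal F$ consists of the maps $x\mapsto Hx$ with $H$ stochastic, so $\mathscr R_{\mathcal F}$ depends only on $D$. Also $\|X\|_F=\sqrt S$, and optimal solutions exist by compactness.

In each example, with probability tending to one as $N\to\infty$, the map $f^\natural$ takes each of the values $\bar e_1,\bar e_2$ on at least two nominal items. On this event, Assumption 2.1 holds with $\xi_1=\sqrt2/100$ and $\xi_2=0$. Moreover, $W^\natural$ and every $F^\natural(:,\mathcal L)$ have rank two, as [1] requires. The failure probability $2/S+K/T^\alpha$ allowed by [1] tends to zero.

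**(a) An unannotated outlier.** Let $D=2$, with uniform features and $f^\natural(x)=x$. Let $\mathcal I=\{1\}$, and give item 1 the label distributions $(0.99,0.01)$ and $(0.01,0.99)$ for the two annotators. Its column, and hence its perturbation, lies outside the range of $W^\natural$.

This column and the two nominal columns are three fixed noncollinear points, whereas the vectors $Wh_n$ in (2) lie on a line. So $\kappa$ is bounded below independently of $N$. Take $S_0=\lceil\sqrt N\rceil$ and $S=S_0+1$. Then $\epsilon_g(S_0)\to0$, so (3) holds for large $N$.

With probability at least $1-S/N$, item 1 receives no label. Resetting its fitted perturbation to zero then leaves the objective unchanged. It also preserves feasibility, because some unflagged item has the same feature. This gives an optimal solution with $1\notin\widehat{\mathcal I}$.

**(b) Unseen features.** Let $\mathcal I=\emptyset$ and $D=2N$, with uniform features. Let $f^\natural$ equal $\bar e_1$ on half of the features and $\bar e_2$ on the rest.

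At least half of the features are absent from the sample. Changing an optimal $\widehat f$ to $(1/2,1/2)$ on these preserves optimality and gives $\mathbb E\ell_{\widehat f}\ge1/4$. For each $N$, all sufficiently large $S$ give $\eta\le1/100$, and then $K(\eta+\xi)<1/20$.

**(c) Unannotated anchors.** Let $\mathcal I=\emptyset$ and $D=3$. The first two features have probability $N^{-3/4}$ each, with $f^\natural$ equal to $\bar e_1$ and $\bar e_2$. The third has $f^\natural=(1/2,1/2)$.

Take $S=\lceil\sqrt N\rceil$. With probability at least $1-2SN^{-3/4}$, only the third feature is annotated. In an optimal solution, replace both columns of each $\widehat A_m$ by that annotator's fitted distribution at the third feature, and set $\widehat f\equiv\bar e_1$. The result is still optimal, and $\mathbb E\ell_{\widehat f}\to1/2$.

However, $\gamma\to0$, and $\eta^2=\mathcal O(N^{\alpha-3/16})\to0$ for $\alpha\le1/8$. Thus $K(\eta+\xi)+\gamma\to2\xi<1/20$. $\blacksquare$
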